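# THE THRESHOLD OF STABLE METHODS FOR RANDOM CONVEX INCLUSION PROBLEMS AND CONVEX COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^m$ be a Kostlan random homogeneous map of fixed degree $p\ge2$, with $m=O(n)$. For every convex 1-Lipschitz function $h$ we determine, to within $\varepsilon\sqrt n$, the least value of $h\circ F$ on the unit sphere that methods stable under perturbation of $F$ can reach with high probability. The value is given by a variational formula, and it is reached in polynomial time given oracles for $h$ and its proximal maps. For the inclusion $F(x)\in C$, with $C$ a closed convex cone, the formula defines a dimension $\delta_p(C)$. If $\delta_p(C)\le(1-\varepsilon)n$, a stable method finds with high probability a point from which Robinson's extended Newton method converges quadratically to a nonzero solution. If $\delta_p(C)\ge(1+\varepsilon)n$, every stable method leaves with high probability a residual of order $\sqrt n$. Unless $C$ is a subspace, $\delta_p(C)$ is strictly smaller than the statistical dimension that governs Robinson's condition at a fixed point.

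*Mathematics Subject Classification.* 65H10, 90C26; Secondary 60G15, 68Q87.

*Key words and phrases.* The Gauss-Newton method, convex inclusion, convex composite optimization, Robinson's condition, approximate solution, random polynomial, algorithmic threshold.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be a smooth map. We study the inclusion problem

$$F(x)\in C,\tag{1.1}$$

where $C$ is a closed convex cone, together with the composite problem

$$\min_x\ h(F(x)),\tag{1.2}$$

where $h$ is convex. The basic method for (1.1) is Robinson's extension of Newton's method [18]. Its counterpart for (1.2) is the Gauss-Newton method of Burke and Ferris [3].

**Algorithm $\mathbf A(x_0)$.** Given $x_k$, let $d_k$ be the vector of least norm with $F(x_k)+F'(x_k)d_k\in C$, and put $x_{k+1}=x_k+d_k$.

Write $T_{x_0}d=F'(x_0)d-C$, and let $\Gamma$ be a Lipschitz modulus of $F'$. Robinson proved convergence under the conditions

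$$\operatorname{Range}(T_{x_0})=\mathbb R^m,\tag{1.3}$$

$$\|d_0\|\le\frac1{2\Gamma\|T_{x_0}^{-1}\|}.\tag{1.4}$$

Li and Ng [11, 12, 13] replaced (1.3) by weaker conditions, among them the weak-Robinson condition, and carried Smale's point estimates [19] over to (1.1) and (1.2). They call $x_0$ an *approximate solution* if the iterates converge to a solution and

$$\|d_k\|\le(1/2)^{2^{k-1}}\|d_{k-1}\|\quad\text{for each }k\ge1.\tag{1.5}$$

These results test a starting point that is already given. The other half of Smale's program [20] asks whether a point passing the test can be found efficiently when the system is random. We take up this question for (1.1), together with the question of how far the objective in (1.2) can be lowered.

Let the components of $F$ be independent Kostlan forms of degree $p\ge2$, so that they are centered Gaussian with $\mathbb E f_i(x)f_i(x')=\langle x,x'\rangle^p$. Points are sought on the unit sphere. The degree is fixed, $n\to\infty$ and $m=O(n)$. We call a method *stable* if, outside an event of small probability, a bounded change in the coefficient vector of $F$ moves its output by $o(1)$ (Definition 2.1). Lipschitz algorithms in the sense of [8] are stable, and so is any fixed number of regularized Gauss-Newton steps.

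Let $(Z_t)_{0\le t\le1}$ be a Brownian motion in $\mathbb R^m$, timed so that $Z_t$ has covariance $t^pI$. For a random vector $\lambda$ determined by $Z$, put

$$\lambda_t=\mathbb E[\lambda\mid Z_s,\ s\le t],\qquad R(\lambda)=\int_0^1\Big(\frac{\mathrm d}{\mathrm dt}\big[p\,t^{p-1}\,\mathbb E\|\lambda_t\|^2\big]\Big)^{1/2}\mathrm dt.$$

Our first result, Theorem 4.1, concerns an arbitrary convex 1-Lipschitz function $h$ with conjugate $h^*$. To within $\varepsilon\sqrt n$, the best value of (1.2) that stable methods reach with high probability is

$$V_n(h)=\sup_{\|\lambda\|\le1\ \mathrm{a.s.}}\Big\{\mathbb E\big[\langle\lambda,Z_1\rangle-h^*(\lambda)\big]-\sqrt n\,R(\lambda)\Big\}.\tag{1.6}$$

Our second result, Theorem 4.2, concerns (1.1). Let $C^\ominus$ be the negative polar of $C$, and define

$$\delta_p(C)=\Big(\sup\Big\{\frac{\mathbb E\langle\lambda,Z_1\rangle}{R(\lambda)}:\ 0\ne\lambda\in L^2,\ \lambda\in C^\ominus\text{ a.s.}\Big\}\Big)^2,\tag{1.7}$$

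with $\delta_p(\mathbb R^m)=0$. If $\delta_p(C)\le(1-\varepsilon)n$, a stable method finds, with high probability, an approximate solution satisfying (1.3) and (1.4). If $\delta_p(C)\ge(1+\varepsilon)n$, no stable method comes close to solving (1.1). For systems of inequalities, this threshold lies strictly beyond the ratio $m/n=2$ at which Robinson's condition and the weak-Robinson condition cease to hold at a point chosen in advance.

Exact thresholds of this kind were known for special objectives.

- For $m=1$ and $h(y)=y$, the algorithm is due to Subag [21] and the matching bound for Lipschitz algorithms to Huang and Sellke [8, 9].
- The closest work is that of Montanari and Subag. They found the threshold for least squares [14, 16], and they computed approximate solutions of $n-O(\sqrt{n\log n})$ real equations [15].
- For linear $F$ and objectives that are sums over the coordinates, Huang, Sellke and Sun [10] describe the threshold by a stochastic control problem; see also [17].

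The results here allow every convex 1-Lipschitz $h$ and every closed convex cone, with no separability or symmetry. They do not contain all of the earlier ones: [14, 16] allow mixed degrees, [15] has a finer window for equations, and [10] allows nonconvex objectives. As in [8, 10, 16], the lower bound concerns a class of methods and not all polynomial-time algorithms.

We borrow the orthogonal increments of [21], the use of martingale controls from [4], the Gaussian conditioning of [2], and the gradual revelation of the input from [8]. Convexity enters in two further ways. A conditional gradient iteration produces a control and a dual certificate at the same time. For the lower bound, Gordon's inequality is applied to convex value functions along a single path, and a transportation inequality takes the place of the trees of replicas used in [8, 9].

Section 2 fixes the model and collects known tools. Section 3 introduces controls and proves the estimates on which the main theorems rest. These theorems are in Section 4. In Section 5 we compare $\delta_p$ with the statistical dimension, and we close with the example of polynomial inequalities.

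## 2. Preliminaries

Fix an integer $p\ge2$ and a number $\alpha\ge1$, and put $\xi(t)=t^p$. The data $m$, $h$ and $C$ may depend on $n$. We always assume that $m\le\alpha n$ and that $h:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz.

The letter $M$ denotes constants that depend only on $p$ and $\alpha$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. The symbols $o_P$ and $O_P$ refer to the same limit.

Let $\mathcal H$ be the space of linear maps $G:\operatorname{Sym}^p(\mathbb R^n)\to\mathbb R^m$ with the Frobenius norm. We identify $G$ with the polynomial map $G(x)=Gx^{\otimes p}$. Then $F$ is a standard Gaussian vector in $\mathcal H$. Let $\|G\|_*\le\|G\|$ be the norm of $G$ as a symmetric $p$-linear map. On any fixed ball, $G$ and $G'$ are bounded and Lipschitz with constants of order $\|G\|_*$, where $G'$ is measured in operator norm. The usual net argument gives

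$$\mathbb E\|F\|_*^2\le Mn,\qquad \|F\|_*\le M\sqrt n\quad\text{w.h.p.}\tag{2.1}$$

**Definition 2.1.** A *method* is a sequence of measurable maps $x=x(F,\omega)$ into the unit sphere of $\mathbb R^n$, where the seed $\omega$ is independent of $F$. It is *stable* if there are numbers $L_n\to0$ and events $\Omega_n$ of probability tending to 1 such that

$$\|x(F,\omega)-x(\bar F,\omega)\|\le L_n(1+\|F-\bar F\|)\quad\text{whenever }(F,\omega),(\bar F,\omega)\in\Omega_n.$$

**Remark 2.2.** A bound $\Lambda(\|F-\bar F\|/\sqrt n)^\gamma$, with fixed $\Lambda$ and $0<\gamma\le1$, implies stability. For example, fix $\mu>0$, let $d$ minimize $h(F(x)+F'(x)d)+\mu\sqrt n\|d\|^2$ over $d\perp x$, and replace $x$ by $(x+d)/\|x+d\|$. By strong convexity and (2.1), this step is Hölder continuous with exponent $1/2$ in $(x,F/\sqrt n)$. Hence any fixed number of such steps from a fixed point is a stable method.

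We often use the Gaussian Poincaré inequality $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$. The next lemma is due to Gordon [6, 7].

**Lemma 2.3.** (i) *Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays such that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$, with equality when $i=l$. Then, for all constants $b_{ij}$,*
$$\mathbb E\min_i\max_j(X_{ij}+b_{ij})\ge\mathbb E\min_i\max_j(Y_{ij}+b_{ij}).$$

(ii) *Let $A$ be a standard Gaussian $a\times b$ matrix, let $g\in\mathbb R^a$ and $g'\in\mathbb R^b$ be independent standard Gaussian vectors, and let $S\subset\mathbb R^a$ be compact. Then, for each $t$,*
$$\mathbb P\Big(\min_{z\in S}\|A^Tz\|<t\Big)\le2\,\mathbb P\Big(\min_{z\in S}\big(\|z\|\|g'\|-\langle z,g\rangle\big)\le t\Big).$$

Talagrand's transportation inequality [22], applied to each conditional law of $G$ given $\zeta$, yields the following.

**Lemma 2.4.** *Let $G$ be a standard Gaussian vector and let $\zeta$ be a function of $G$ with at most $N$ values. On an enlarged probability space there is a standard Gaussian vector $\tilde G$, independent of $\zeta$, with $\mathbb E\|G-\tilde G\|^2\le2\log N$.*

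For $y\in\mathbb R^m$, a matrix $J$ and $r\ge0$, the separation theorem gives

$$y+Jd\in C\text{ for some }\|d\|\le r\iff\langle\lambda,y\rangle\le r\|J^T\lambda\|\text{ for all }\lambda\in C^\ominus.\tag{2.2}$$

If $\|J^T\lambda\|\ge b$ for all unit vectors $\lambda\in C^\ominus$, one can therefore take $r=d(y,C)/b$. We need Robinson's theorem in the following form; compare [13, Corollary 5.4].

**Lemma 2.5.** *Let $0<2b\le\Gamma$, and let $F'$ be $\Gamma$-Lipschitz on the closed ball with center $x_0$ and radius $b/\Gamma$. Suppose that $\|F'(x_0)^T\lambda\|\ge2b$ for all unit $\lambda\in C^\ominus$, and that $\|d_0\|\le b/(2\Gamma)$. Then (1.3) and (1.4) hold, the iterates of $\mathbf A(x_0)$ stay in the ball, and $x_0$ is an approximate solution. Moreover, $d(F(x_k),C)\le16^{-k}b$ for $k\ge1$.*

*Proof.* By (2.2), $T_{x_0}$ is surjective and $\|T_{x_0}^{-1}\|\le1/(2b)$. On the ball we have $\|F'(x)^T\lambda\|\ge b$, so
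$$b\|d_k\|\le d(F(x_k),C)\le\Gamma\|d_{k-1}\|^2/2$$
while the iterates remain there. By induction, $\Gamma\|d_k\|/(2b)\le4^{-2^k}$ and $\sum\|d_k\|<b/\Gamma$. The assertions follow. □

We turn to the functional $R$. Write $\lambda\in L^2$ as $\mathbb E\lambda+\int_0^1\eta_t\,\mathrm dZ_t$. The function $\psi(t)=\xi'(t)\|\lambda_t\|_2^2$ is absolutely continuous, and

$$R(\lambda)=\int_0^1\sqrt{\psi'(t)}\,\mathrm dt=\int_0^1\big(\xi''(t)\|\lambda_t\|_2^2+\xi'(t)^2\|\eta_t\|_2^2\big)^{1/2}\mathrm dt.\tag{2.3}$$

In particular, $R$ is a norm on $L^2$.

For an integer $K\ge2$, put $t_k=k/K$ and $\sigma_k^2=\xi(t_k)-\xi(t_{k-1})$. The vectors $g_k=(Z_{t_k}-Z_{t_{k-1}})/\sigma_k$ are independent and standard Gaussian. Let $a_k\in\mathbb R^K$ have $i$th entry $(\xi'(t_i)-\xi'(t_{i-1}))^{1/2}$ for $i\le k$, and $0$ for $i>k$. Thus $a_0=0$ and $\|a_k\|^2=\xi'(t_k)$. Define

$$D_k\lambda=\lambda_{t_k}a_k^T-\lambda_{t_{k-1}}a_{k-1}^T,\qquad R_K(\lambda)=\frac1{\sqrt K}\sum_{k=1}^K\|D_k\lambda\|_2 .$$

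Then $\|D_k\lambda\|_2^2=\psi(t_k)-\psi(t_{k-1})$. The Cauchy-Schwarz inequality and the $L^1$ convergence of the interval averages of $\psi'$ give

$$\sum_k\|D_k\lambda\|_2^2=p\|\lambda\|_2^2,\qquad R(\lambda)\le R_K(\lambda)\le\sqrt p\,\|\lambda\|_2,\qquad\lim_{K\to\infty}R_K(\lambda)=R(\lambda).\tag{2.4}$$

For real $\nu>0$, define $V_\nu(h)$ by (1.6) with $\nu$ in place of $n$, and define $V^K_\nu(h)$ in the same way with $R_K$ in place of $R$. Both are finite, and $V_\nu^K(h)\le V_\nu(h)$.

## 3. Controls and stable methods

Throughout this section, $K$ does not depend on $n$.

**Definition 3.1.** A *control* is a family $\ell=(\ell_1,\dots,\ell_{K-1})$ in which $\ell_k$ is a Lipschitz function of $g_1,\dots,g_k$ with values in $\mathbb R^{m\times K}$, and

(a) the columns of $\ell_k$ after the $k$th vanish;

(b) the first $k-1$ columns of $\ell_k$ have mean zero given $g_1,\dots,g_{k-1}$.

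Its *cost* is $\max_k\|\ell_k\|_2^2$, and its *trajectory* is

$$Y_j=Y_j(\ell)=\sum_{k\le j}\sigma_kg_k+\frac1{\sqrt K}\sum_{k<j}\ell_ka_k,\qquad 1\le j\le K.$$

When $n$ varies, we require the Lipschitz constants of the controls to stay bounded. By (a) and (b),

$$\mathbb E\langle\ell_i,\ell_k\rangle=0\quad(i\ne k),\qquad\mathbb E\langle\lambda,\ell_ka_k\rangle=\mathbb E\langle D_k\lambda,\ell_k\rangle\quad(\lambda\in L^2).\tag{3.1}$$

With (2.4), this shows that $\|Y_K-Z_1\|_2\le\sqrt{p\nu}$ for every control of cost at most $\nu$.

**Proposition 3.2.** *For each $\nu>0$ there is a control of cost at most $\nu$, with Lipschitz constant bounded in terms of $K$ and $p$, such that*
$$\mathbb Eh(Y_K)\le V_\nu^K(h)+M\sqrt{\nu/K}.$$

*Proof.* Put $\beta=\sqrt{\nu/K}$, and let $H$ be the Moreau envelope of $h$ with parameter $\beta$. Then $H\le h\le H+\beta/2$ and $\|\nabla H\|\le1$. The map $\beta\nabla H=I-\operatorname{prox}_{\beta h}$ is 1-Lipschitz.

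We apply the conditional gradient method [5] to $\mathbb EH(Y_K(\ell))$, starting from $\ell=0$. Given $\ell$, put $\lambda=\nabla H(Y_K(\ell))$. Let $r_k$ be the least positive multiple of $1/K$ with $r_k\ge\|D_k\lambda\|_2$, and put $\ell'_k=-\sqrt\nu\,D_k\lambda/r_k$. Then $\ell'$ is a control of cost at most $\nu$. Since $\|D_k\lambda\|_2^2/r_k\ge\|D_k\lambda\|_2-1/K$, formula (3.1) gives

$$\mathbb E\langle\lambda,Y_K(\ell')\rangle\le\mathbb E\langle\lambda,Z_1\rangle-\sqrt\nu R_K(\lambda)+(\sqrt p+1)\beta.\tag{3.2}$$

If $\mathbb E\langle\lambda,Y_K(\ell)-Y_K(\ell')\rangle\le\beta$, stop. Otherwise replace $\ell$ by $\ell+\gamma(\ell'-\ell)$, where $\gamma=1/(4pK)$. This lowers $\mathbb EH(Y_K)$ by at least
$$\gamma\beta-2\gamma^2p\nu/\beta=\beta/(8pK).$$
The total decrease is at most $\sqrt{p\nu}$, so there are at most $8(pK)^{3/2}$ steps. At termination,

$$\mathbb Eh(Y_K)\le\mathbb E[\langle\lambda,Y_K\rangle-H^*(\lambda)]+\tfrac12\beta\le\mathbb E[\langle\lambda,Y_K(\ell')\rangle-h^*(\lambda)]+\tfrac32\beta,$$

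and (3.2) gives the required bound. Finally, $\sqrt\nu\,\nabla H$ is $\sqrt K$-Lipschitz, $r_k\ge1/K$, and conditional expectations preserve Lipschitz constants. The Lipschitz constant of $\ell$ is therefore bounded in terms of $K$ and $p$. □

An *approximation* of $\ell$ is a seed-dependent family of maps $\hat\ell_k(g_1,\dots,g_k)$ that have bounded Lipschitz constants, satisfy (a), and obey $\|\hat\ell_k-\ell_k\|=o_P(\sqrt n)$ at independent Gaussian arguments. Every control is an approximation of itself.

**Lemma 3.3.** *Let $0<\varepsilon<1/2$. With $(\log n)^{O(1)}$ evaluations of $h$ and its proximal maps, and without using $F$, one can select a control that w.h.p. has cost at most $(1-\varepsilon)n$ and satisfies*
$$\mathbb Eh(Y_K)\le V_{(1-2\varepsilon)n}(h)+M\sqrt{n/K}.$$
*An approximation of this control can be evaluated at the same expense.*

*Proof.* Take $\nu=(1-2\varepsilon)n$ in the preceding proof. The number of steps and the numbers $r_k$ range over a finite set that depends only on $K$ and $p$. Each choice defines a candidate control, with bounded Lipschitz constant and with values of norm $O(\sqrt n)$. Each candidate is built from boundedly many linear operations, proximal maps and conditional expectations.

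Replace every conditional expectation by an average over $\lceil\log n\rceil$ samples, drawn once and independently for each operation. The Lipschitz bounds are unchanged. Averaging a $\Lambda$-Lipschitz map produces a mean square error of at most $\Lambda^2Km/\log n$. By induction over the operations, the total mean square error is $O(n/\log n)$ at every argument. This gives the approximations.

Evaluate all of them at one independent sample of $(g_1,\dots,g_K)$. Among those with $\max_k\|\hat\ell_k\|^2\le(1-3\varepsilon/2)n$, select one with the least value of $h(Y_K)$. By the Poincaré inequality, the observed values estimate $\|\ell_k\|_2^2$ to within $o_P(n)$ and $\mathbb Eh(Y_K)$ to within $o_P(\sqrt n)$. One candidate is the control of Proposition 3.2, and the lemma follows. □

We now turn a control into a method. Let $\ell$ have cost at most $(1-\varepsilon)n$, and let $\hat\ell$ approximate it. Put $\mathcal E=\mathbb R^{m\times K}\oplus\mathbb R^K$, and let $f_1,\dots,f_K$ be the standard basis of $\mathbb R^K$. Define isometries $\iota_k:\mathbb R^m\to\mathcal E$ by $\iota_k\lambda=(\lambda a_k^T/\|a_k\|,0)$.

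The seed supplies independent standard Gaussian elements $g_1\in\mathbb R^m$, $g'_k\in\mathcal E$, $S_k\in\mathbb R^{m\times n}$ and $A_0\in\mathbb R^{K\times n}$. The algorithm produces matrices $A_1,\dots,A_K$, which we assemble into the map
$$A:\mathbb R^n\to\mathcal E,\qquad Ae=([A_1e,\dots,A_Ke],A_0e).$$

**Algorithm $\mathbf B(\ell)$.** Fix a unit vector $e_1$, and put $w_0=0$. For $k=1,\dots,K$, let $P_k$ be the projection onto $\{e_1,\dots,e_k\}^\perp$, and put

$$w_k=w_{k-1}+\frac{e_k}{\sqrt K},\qquad A_k=\frac{(F'(w_k)-F'(w_{k-1}))P_k}{(\xi'(t_k)-\xi'(t_{k-1}))^{1/2}}+S_k(I-P_k).$$

If $k<K$, evaluate $\hat\ell_k$ at $g_1,\dots,g_k$ and put

$$v_k=\Big(\hat\ell_k/\sqrt n,\ \max\{1-\|\hat\ell_k\|^2/n,\ \varepsilon/2\}^{1/2}f_k\Big).$$

Orthonormalize $v_k$ against $u_1,\dots,u_{k-1}$ to obtain $u_k$. Let $U_k$ be the projection onto the span of $u_1,\dots,u_k$, and set

$$e_{k+1}=\frac{P_kA^Tu_k}{\|P_kA^Tu_k\|},\qquad g_{k+1}=\iota_k^T\big[(I-U_k)Ae_{k+1}+U_kg_k'\big].\tag{3.3}$$

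By (a), formula (3.3) involves only $A_0,\dots,A_k$. Also $\|w_k\|^2=t_k$, and

$$F'(w_k)P_k=\|a_k\|\,\iota_k^TAP_k.\tag{3.4}$$

**Lemma 3.4.** *The map $A$ is standard Gaussian, and it is independent of $g_1$, the $g_k'$ and $\hat\ell$. The vectors*
$$Q_k=F(w_k)-F(w_{k-1})-F'(w_{k-1})(w_k-w_{k-1})$$
*are independent centered Gaussian vectors with covariances $\omega_kI$, where $\omega_k=\sigma_k^2-\xi'(t_{k-1})/K\le p^2/K^2$.*

*Proof.* Use orthonormal coordinates $z_1,\dots,z_n$ whose first $k$ axes are $e_1,\dots,e_k$. At stage $k$, reveal $S_k$ and the part of $F$ that has degree at most one in $z_{k+1},\dots,z_n$. The rest of the seed is revealed at stage 0. Since $p\ge2$, nothing of $F$ is revealed at that stage.

The information at stage $k-1$ determines $e_k$. Suppose that, given this information, the unrevealed part of $F$ is standard Gaussian on its subspace. By orthogonal invariance, its monomial coefficients in the new coordinates are independent. The vector $Q_k$ involves only monomials in $z_1,\dots,z_k$ that are divisible by $z_k^2$. For $i>k$, the $i$th column of $F'(w_k)-F'(w_{k-1})$ involves only products of $z_iz_k$ with monomials in $z_1,\dots,z_k$.

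These families of monomials are disjoint and have not been revealed. The covariance $\xi(\langle x,x'\rangle)$ gives the variances $\omega_k$ and $\xi'(t_k)-\xi'(t_{k-1})$, respectively. The coefficients left after stage $k$ are again independent of all that has been revealed, which completes the induction. □

Let $\mathcal G_k$ be the $\sigma$-field generated by $\hat\ell$, $g_1$, the vectors $g_i'$ and $A^Tu_i$ for $i<k$, and the vectors $Ae_i$ for $i\le k$. Each $u_i$ and $e_i$ is determined by the products with $A$ that precede it. Orthogonal components of a standard Gaussian vector are independent. Hence, by induction as in [2],

$$\text{given }\mathcal G_k,\ (I-U_{k-1})AP_k\text{ is standard Gaussian from }\operatorname{Range}P_k\text{ to }\operatorname{Range}(I-U_{k-1}).\tag{3.5}$$

**Proposition 3.5.** *In Algorithm $\mathbf B(\ell)$, the vectors $g_1,\dots,g_K$ are independent and standard Gaussian, and $\|u_k-v_k\|=o_P(1)$. For each $j$, the output $w_j/\|w_j\|$ is a stable method, and*
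$$\|F(w_j)-Y_j\|\le M\sqrt{n/K}\quad\text{w.h.p.}$$

*Proof.* Condition on $\mathcal G_k$. By (3.5), $P_kA^Tu_k$ is standard Gaussian on the range of $P_k$. Thus $e_{k+1}$ is uniform on the unit sphere of that space, and
$$\langle u_k,Ae_{k+1}\rangle=\sqrt n+O_P(1).$$
For $i<k$, the vector $A^Tu_i$ is $\mathcal G_k$-measurable and has norm $O_P(\sqrt n)$. Hence $\langle u_i,Ae_{k+1}\rangle=O_P(1)$.

Condition on $A^Tu_k$ as well. Then $(I-U_k)Ae_{k+1}$ is standard Gaussian on the range of $I-U_k$, so the bracket in (3.3) is standard Gaussian on $\mathcal E$. This proves the first assertion, and shows that the $g_k$ are independent of $\hat\ell$. By (3.4), it also gives

$$F'(w_k)e_{k+1}=\|a_k\|\big(g_{k+1}+\sqrt n\,\iota_k^Tu_k\big)+O_P(1).$$

By the Poincaré inequality, each $\langle\ell_i,\ell_k\rangle$ has variance $O(n)$. It follows from (3.1) and the cost bound that the Gram matrix of the $v_k$ tends to the identity in probability. Therefore $\|u_k-v_k\|=o_P(1)$, and
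$$F'(w_k)e_{k+1}=\|a_k\|g_{k+1}+\ell_ka_k+o_P(\sqrt n).$$
Summation gives

$$F(w_j)-Y_j=\sum_{k\le j}Q_k-\sum_{k\le j}\Big(\sigma_k-\frac{\|a_{k-1}\|}{\sqrt K}\Big)g_k+o_P(\sqrt n).$$

The squared coefficient of $g_k$ is at most $\omega_k$. Each of the two sums is thus Gaussian with covariance at most $(p^2/K)I$, which proves the estimate.

For stability, restrict to the following event, which holds w.h.p. The quantity $\|F\|_*$ and the operator norms of $g_1,g_k',S_k,A_0$ are $O(\sqrt n)$, each $\|v_k\|$ is at most 2, and each $\|P_kA^Tu_k\|$ is at least $\sqrt n/2$. The denominator in the orthonormalization is at least $\sqrt{\varepsilon/2}$, because of the component along $f_k$.

On this event, each of $e_k$, $u_k$, $A_k/\sqrt n$ and $g_k/\sqrt n$ is formed from its predecessors and $F/\sqrt n$ by Lipschitz maps, products of bounded factors, and normalization of vectors bounded away from zero. Here matrices are measured in operator norm. For a fixed seed, $w_j$ is therefore $O(n^{-1/2})$-Lipschitz in $F$ on this event. □

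The next proposition gives the opposite inequality.

**Proposition 3.6.** *Every stable method satisfies $h(F(x))\ge V_n^K(h)-M\sqrt n/K$ w.h.p.*

*Proof.* **Step 1: reduction to Lipschitz maps.** If the assertion failed, it would fail along a subsequence for suitable fixed seeds whose sections of $\Omega_n$ have probability tending to 1. We may therefore omit the seed.

On a maximal 1-separated subset of $\Omega_n$, the method is $2L_n$-Lipschitz. Extend it from that subset by Kirszbraun's theorem, project onto the unit ball, and rescale. We obtain an $L$-Lipschitz map $X:\mathcal H\to\mathbb R^n$, where $0<L\to0$, such that
$$\|X\|\le2,\qquad\|X(F)\|_2=1,\qquad\|X(F)-x\|=o_P(1).$$
By (2.1) and the Poincaré inequality, $h(F(X))$ has variance $o(n)$ and differs from $h(F(x))$ by $o_P(\sqrt n)$. It suffices to bound its mean.

**Step 2: value functions.** Put $\Phi_K=h$, and for $k=K,\dots,2$ define

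$$\Phi_{k-1}(y)=\max_{\|\mu_0\|\le1}\mathbb E\sup_{\|\mu\|\le1}\Big[\langle\mu,y+\sigma_kg_k\rangle-\Phi_k^*(\mu)-\sqrt{n/K}\,\|\mu a_k^T-\mu_0a_{k-1}^T\|\Big].\tag{3.6}$$

These functions are finite, convex and 1-Lipschitz. Let $\lambda$ satisfy $\|\lambda\|\le1$ and $\mathbb Eh^*(\lambda)<\infty$. Condition on $Z$ up to time $t_{k-1}$, and use $\mu_0=\lambda_{t_{k-1}}$ and $\mu=\lambda_{t_k}$ in (3.6). This gives

$$\mathbb E\Phi_{k-1}^*(\lambda_{t_{k-1}})\le\mathbb E\Phi_k^*(\lambda_{t_k})-\sigma_k\mathbb E\langle\lambda,g_k\rangle+\sqrt{n/K}\,\|D_k\lambda\|_2 .$$

Sum over $k$, and use $\Phi_1(0)\ge-\Phi_1^*$ and $\sigma_1\le1/K$. We obtain

$$\Phi_1(0)\ge V_n^K(h)-M\sqrt n/K.\tag{3.7}$$

**Step 3: revealing the input.** Let $(G_s)$ be a standard Brownian motion in $\mathcal H$ with $G_1=F$. The function $q(s)=\|\mathbb E[X(F)\mid G_s]\|_2^2$ is continuous and nondecreasing, and $q(1)=1$. Choose $s_1<\dots<s_K=1$ so that
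$$s_k\,q(s_k)^p=t_k^p.$$
Put $X_k=\mathbb E[X(F)\mid G_{s_k}]$ and $y_k=G_{s_k}(X_k)$.

Each $X_k$ is an $L$-Lipschitz function of $G_{s_k}$, so $\|X_k\|^2=q(s_k)+o_P(1)$. By (2.1), $\mathbb E\|y_1\|\le M\sqrt n/K+o(\sqrt n)$. In view of (3.7), it remains to prove that

$$\mathbb E\Phi_k(y_k)\ge\mathbb E\Phi_{k-1}(y_{k-1})-o(\sqrt n)\quad\text{for }2\le k\le K.\tag{3.8}$$

Fix $k$. Write $s,q,t$ for $s_{k-1},q(s_{k-1}),t_{k-1}$, and $s',q',t'$ for the same quantities at $k$. Put $\delta=q'-q$ and $\Delta_0=X_k-X_{k-1}$. Note that $q\ge1/K$. Write $G_{s'}=G_s+\sqrt{s'-s}\,G^+$, where $G^+$ is standard Gaussian and independent of $G_s$.

**Step 4: decoupling.** Round $X_{k-1}$ to the nearest point $\hat x$ of an $L$-net of the sphere of radius $\sqrt q$. Round $y_{k-1}$ to the nearest point $\hat y$ of an $L\sqrt n$-net of the ball of radius $M\sqrt n$. Then $\|X_{k-1}-\hat x\|_2\to0$ and $\mathbb E\|y_{k-1}-\hat y\|=o(\sqrt n)$. Put
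$$\Sigma=\{\Delta:\ \Delta\perp\hat x,\ \|\Delta\|^2=\delta\}.$$
The variables $\|\Delta_0\|^2$ and $\langle X_{k-1},\Delta_0\rangle$ have means $\delta$ and $0$, and their variances are $O(L^2)$. Thus the distance from $\Delta_0$ to $\Sigma$ tends to zero in $L^2$.

The pair $(\hat x,\hat y)$ takes at most $(M/L)^{n+m}$ values. By Lemma 2.4, there is a standard Gaussian $\tilde G\in\mathcal H$, independent of this pair, such that

$$\mathbb E\|G_s-\sqrt s\,\tilde G\|^2\le Mn\log(M/L).$$

We construct it so that $G^+$ is independent of $(G_s,\tilde G)$.

Let $\Theta=X_k^{\otimes p}-X_{k-1}^{\otimes p}$, and condition on $(G_s,\tilde G)$. By the Poincaré inequality, the covariance of $\Theta$ is at most $ML^2I$. If $\bar X_k$ is a conditionally independent copy of $X_k$, the squared norm of the conditional mean of $\Theta$ is
$$\mathbb E\langle X_k,\bar X_k\rangle^p-2\,\mathbb E\langle X_k,X_{k-1}\rangle^p+\|X_{k-1}\|^{2p}.$$
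Both inner products have conditional mean $\|X_{k-1}\|^2$ and variance $O(L^2)$, so this quantity is at most $ML^2$. Removing the conditioning, we find

$$\mathbb E\|(G_s-\sqrt s\,\tilde G)\Theta\|^2\le MnL^2\log(M/L)=o(n).$$

Now $y_k=y_{k-1}+G_s\Theta+\sqrt{s'-s}\,G^+(X_k)$. Define
$$W(\Delta)=\sqrt s\,\big(\tilde G(\hat x+\Delta)-\tilde G(\hat x)\big)+\sqrt{s'-s}\,G^+(\hat x+\Delta).$$
The preceding estimates and (2.1) give $\mathbb E\|y_k-\hat y-W(\Delta_0)\|=o(\sqrt n)$.

Let $\mu_0$ be a maximizer in (3.6) at $y=\hat y$. Since $\mathbb E[\Delta_0\mid G_s,\tilde G]=0$, the variable $\langle\mu_0,\tilde G'(\hat x)\Delta_0\rangle$ has mean zero. Replacing $\Delta_0$ by a nearest point of $\Sigma$, we conclude that

$$\mathbb E\Phi_k(y_k)\ge\mathbb E\min_{\Delta\in\Sigma}\ \sup_{\|\mu\|\le1}\big[\langle\mu,\hat y\rangle-\Phi_k^*(\mu)+\mathcal X(\Delta,\mu)\big]-o(\sqrt n),\tag{3.9}$$

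where $\mathcal X(\Delta,\mu)=\langle\mu,W(\Delta)\rangle-\sqrt s\,\langle\mu_0,\tilde G'(\hat x)\Delta\rangle$.

**Step 5: comparison.** Condition on $(\hat x,\hat y)$. Then $\mathcal X$ is a centered Gaussian process. With $r=\langle\Delta,\bar\Delta\rangle$, its covariance at $(\Delta,\mu)$ and $(\bar\Delta,\bar\mu)$ is

$$s\xi'(q)\,r\,\langle\mu-\mu_0,\bar\mu-\mu_0\rangle+c(r)\langle\mu,\bar\mu\rangle,\qquad c(r)=s'\xi(q+r)-s\xi(q)-s\xi'(q)r.$$

The polynomial $c$ has nonnegative coefficients. Hence $0\le c(\delta)-c(r)\le c'(\delta)(\delta-r)$ for $|r|\le\delta$. Put
$$a(\mu)=\big(s\xi'(q)\|\mu-\mu_0\|^2+c'(\delta)\|\mu\|^2\big)^{1/2}\le M.$$
Take new independent standard Gaussians $\zeta\in\mathbb R$, $g^0\in\mathbb R^n$ and $g^1,g^2\in\mathbb R^m$. We compare $\mathcal X+\sqrt\delta\,a(\mu)\zeta$ with

$$\mathcal Y(\Delta,\mu)=a(\mu)\langle g^0,\Delta\rangle+\sqrt{s\xi'(q)\delta}\,\langle\mu-\mu_0,g^1\rangle+\sqrt{c(\delta)}\,\langle\mu,g^2\rangle.$$

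The covariance of the first process minus that of the second is

$$(\delta-r)\big[a(\mu)a(\bar\mu)-s\xi'(q)\langle\mu-\mu_0,\bar\mu-\mu_0\rangle\big]-(c(\delta)-c(r))\langle\mu,\bar\mu\rangle.$$

This vanishes when $\Delta=\bar\Delta$, and it is nonnegative by the Cauchy-Schwarz inequality. Apply Lemma 2.3(i) to finite subsets of $\Sigma$ and of the domain of $\Phi_k^*$, and pass to the limit. The term containing $\zeta$ changes the expectation by at most $M$.

In $\mathcal Y$, use $\langle g^0,\Delta\rangle\ge-\sqrt\delta\|g^0\|$, and then apply Jensen's inequality in $g^0$. The term $\langle\mu_0,g^1\rangle$ has mean zero. Also
$$s\xi'(q)\delta+c(\delta)=s'\xi(q')-s\xi(q)=\sigma_k^2.$$
Consequently, the conditional expectation of the minimum in (3.9) is at least

$$\mathbb E\sup_{\|\mu\|\le1}\big[\langle\mu,\hat y+\sigma_kg_k\rangle-\Phi_k^*(\mu)-\sqrt{n\delta}\,a(\mu)\big]-M.\tag{3.10}$$

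Put $\varrho=q'/q$ and $\tau=t'/t$. Since $s'\ge s$, we have $1\le\varrho\le\tau$. Direct substitution gives

$$\delta s\xi'(q)=pt^p(\varrho-1),\qquad\delta c'(\delta)=pt^p(\varrho-1)(\tau^p/\varrho-1).$$

Both expressions increase with $\varrho$ on $[1,\tau]$. For the second, the derivative is $pt^p(\tau^p/\varrho^2-1)$, which is nonnegative because $p\ge2$. At $\varrho=\tau$ they equal $\xi'(t)/K$ and $(\xi'(t')-\xi'(t))/K$. Therefore
$$\sqrt\delta\,a(\mu)\le K^{-1/2}\|\mu a_k^T-\mu_0a_{k-1}^T\|,$$
and (3.10) is at least $\Phi_{k-1}(\hat y)-M$. This proves (3.8). □

A small residual does not by itself make Newton's method converge. The last result of this section shows that stopping Algorithm $\mathbf B(\ell)$ slightly early supplies the regularity that is needed.

**Proposition 3.7.** *Let $0<\varepsilon<1$ and $B\ge1$. There are integers $j<K$, depending only on $p,\alpha,\varepsilon,B$, with the following property. Suppose that $\ell$ has cost at most $(1-\varepsilon)n$ and that $\mathbb E\,d(Y_K,C)\le B\sqrt{n/K}$. Then w.h.p. the point $x_0=w_j/\|w_j\|$ satisfies the hypotheses of Lemma 2.5, with $b$ and $\Gamma$ fixed multiples of $\sqrt n$. For each fixed $i$, the normalized iterate $x_i/\|x_i\|$ of $\mathbf A(x_0)$ is a stable method.*

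*Proof.* Take $K=J^2$, $j=K-J$ and $\theta=1/J$, where the integer $J$ will be large. In this proof, $M$ may also depend on $B$. Write

$$Y_K=Y_j+\sigma g+W,\qquad\sigma^2=1-(1-\theta)^p,\qquad W=\frac1{\sqrt K}\sum_{k=j}^{K-1}\ell_ka_k.$$

Here $g$ is standard Gaussian and independent of $\mathcal G_j$. We have $\sigma^2\ge\theta$, and $\sigma^2/(p\theta)\to1$ as $\theta\to0$.

By (3.1), (2.4) and the Cauchy-Schwarz inequality, $\|W\|_2^2\le p\theta(1-\varepsilon)n$. Put $\bar W=\mathbb E[W\mid g_1,\dots,g_j]$. If $\lambda$ depends only on $g_1,\dots,g_j$, then $\|D_k\lambda\|_2\le p\|\lambda\|_2/\sqrt K$ for $k>j$. Hence (3.1) also gives $\|\bar W\|_2\le2p\theta\sqrt n$. Jensen's inequality gives $\mathbb E\,d(Y_j+\bar W,C)\le B\theta\sqrt n$. For small $\theta$, the Poincaré inequality and Proposition 3.5 now show that w.h.p.

$$\|W\|\le\sigma(1-\varepsilon/3)\sqrt n,\qquad\|\bar W\|+d(Y_K,C)+d(F(w_j),C)+\|F(w_j)-Y_j\|\le M\theta\sqrt n.\tag{3.11}$$

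Put $\beta=\varepsilon^{3/2}/12$, $U=U_{j-1}$ and $z(\lambda)=(I-U)\iota_j\lambda$. Consider the $\mathcal G_j$-measurable compact set

$$\mathcal N=\{\lambda\in C^\ominus:\ \|\lambda\|=1,\ \langle\lambda,Y_j\rangle\ge-\beta\sigma\sqrt n\}.$$

The Gram matrix of the $\ell_k/\sqrt n$ is at most $(1-\varepsilon+o_P(1))I$, and $u_k=v_k+o_P(1)$. Thus $\|z(\lambda)\|^2\ge\varepsilon-o_P(1)$, uniformly over unit vectors $\lambda$. Since $U$ has rank less than $K$, the Poincaré inequality given $\mathcal G_j$ yields $\|U\iota_j(W-\bar W)\|=O_P(1)$.

Now use the identity
$$\sigma\langle\lambda,g\rangle=\langle\lambda,Y_K\rangle-\langle\lambda,Y_j\rangle-\langle z(\lambda),\iota_jW\rangle-\langle\iota_j\lambda,U\iota_jW\rangle.$$
With (3.11), it shows that w.h.p.

$$\langle\lambda,g\rangle\le\big[(1-\varepsilon/3)\|z(\lambda)\|+\beta+M\sqrt\theta\,\big]\sqrt n\quad\text{for all }\lambda\in\mathcal N.\tag{3.12}$$

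By (3.3), $P_jA^Tu_k=0$ for $k<j$. Hence (3.4) gives
$$P_jF'(w_j)^T\lambda=\|a_j\|P_jA^Tz(\lambda).$$
By (3.5), we may apply Lemma 2.3(ii) to the set $z(\mathcal N)$, given $\mathcal G_j$. If $\tilde g$ is an independent standard Gaussian vector in $\mathcal E$, then $\langle z(\lambda),\tilde g\rangle=\langle\lambda,\iota_j^T\tilde g\rangle+O_P(1)$ uniformly in $\lambda$. The vector $\iota_j^T\tilde g$ has the conditional law of $g$, so it also satisfies (3.12) w.h.p. Take $\theta$ so small that $M\sqrt\theta\le\beta$ and $\|a_j\|\ge1$. Since $\varepsilon^{3/2}/3=4\beta$, we obtain w.h.p.

$$\|F'(w_j)^T\lambda\|\ge\beta\sqrt n\quad\text{for all }\lambda\in\mathcal N.\tag{3.13}$$

For a unit vector $\lambda\in C^\ominus\setminus\mathcal N$ and small $\theta$, (3.11) gives $\langle\lambda,F(w_j)\rangle\le-\beta\sigma\sqrt n/2$. Euler's identity $F'(w_j)w_j=pF(w_j)$ then gives $\|F'(w_j)^T\lambda\|\ge\beta\sigma\sqrt n$. By (3.13), this last bound holds for every unit $\lambda\in C^\ominus$.

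The vectors outside $\mathcal N$ impose no restriction in (2.2), because for them $\langle\lambda,F(w_j)\rangle<0$. By (3.11) and (3.13), the Newton step at $w_j$ therefore has length at most $M\theta/\beta$. By homogeneity, both bounds persist at $x_0$, with a larger $M$. Put $2b=\beta\sigma\sqrt n$ and $\Gamma=M\sqrt n$. Since $\sigma\ge\sqrt\theta$, the step is at most $b/(2\Gamma)$ when $\theta$ is small. This proves the first assertion.

For stability, let $d$ and $\bar d$ be the steps at corresponding iterates $x$ and $\bar x$, for two inputs $F$ and $\bar F$ in the good event. Both steps have norm at most 1. Put
$$e=\big(\|F(x)-\bar F(\bar x)\|+\|F'(x)-\bar F'(\bar x)\|_{\rm op}\big)/b=O\big(\|x-\bar x\|+\|F-\bar F\|/\sqrt n\big).$$
By (2.2), there is $u$ with $F(x)+F'(x)u\in C$ and $\|u-\bar d\|\le e$. By symmetry, $\|\bar d\|\le\|d\|+e$. Since $d$ is the element of least norm of a convex set containing $u$,
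$$\|u-d\|^2\le\|u\|^2-\|d\|^2\le4e+4e^2.$$
Each step is thus Hölder continuous with exponent $1/2$. The point $x_0$ is $O(n^{-1/2})$-Lipschitz in $F$, so Remark 2.2 applies. □

## 4. Threshold criteria

We now prove the two main theorems, first for (1.2) and then for (1.1). Recall that $F$ is a Kostlan map of fixed degree $p\ge2$ and that $m\le\alpha n$.

Call a method *efficient* if it uses a bounded number of evaluations of $F'$, $(\log n)^{O(1)}$ evaluations of $h$ and its proximal maps, and $O(n^2)$ further real arithmetic operations, square roots and Gaussian samples. The implied constants may depend on $p$, $\alpha$ and $\varepsilon$. For $h=d(\cdot,C)$, both oracles reduce to the projection onto $C$.

**Theorem 4.1.** *Let $h=h_n:\mathbb R^m\to\mathbb R$ be convex and 1-Lipschitz, and let $\varepsilon>0$. Then the following assertions hold.*

(i) *There is an efficient stable method such that $h(F(x))\le V_n(h)+\varepsilon\sqrt n$ w.h.p.*

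(ii) *Every stable method satisfies $h(F(x))\ge V_n(h)-\varepsilon\sqrt n$ w.h.p.*

*Proof.* (i) Select a control by Lemma 3.3, with $1/K$ in place of its $\varepsilon$, and return the point $w_K$ of Algorithm $\mathbf B(\ell)$. The selection depends only on the seed. By (2.4), $V_{(1-2/K)n}(h)\le V_n(h)+2\sqrt{pn}/K$. The variable $h(Y_K)$ has bounded variance. Proposition 3.5 therefore gives a stable method with $h(F(w_K))\le V_n(h)+M\sqrt{n/K}$ w.h.p. Take $K$ large.

(ii) By Proposition 3.6, it suffices to prove that

$$V_n(h)\le V_n^K(h)+M\sqrt{n/K}\quad\text{for all }n,\ h\text{ and }K.\tag{4.1}$$

This does not follow from (2.4), where the convergence is not uniform in $\lambda$. We prove it by applying both bounds of Section 3 to many copies of one problem.

Fix $n,m,h,K$, and let $\ell$ be the control of Proposition 3.2 with $\nu=n$. For $N\to\infty$, put

$$\tilde n=\lceil(1+1/K)nN\rceil,\qquad\tilde h(y^1,\dots,y^N)=N^{-1/2}\sum_ih(y^i).$$

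The function $\tilde h$ is convex and 1-Lipschitz. Taking $N$ independent copies of $\ell$ gives a control with the same Lipschitz constant and with cost at most $Nn\le\tilde nK/(K+1)$. By Proposition 3.5 and the law of large numbers, a stable method in dimension $\tilde n$ attains w.h.p. a value of at most

$$\sqrt N\big(V_n^K(h)+M\sqrt{n/K}\big).\tag{4.2}$$

Let $\|\lambda\|\le1$ with $\mathbb Eh^*(\lambda)<\infty$, and let $K'\ge2$ be any integer. Form $\tilde\lambda=N^{-1/2}(\lambda^1,\dots,\lambda^N)$ from independent copies. Then $R_{K'}(\tilde\lambda)=R_{K'}(\lambda)$ and $\tilde h^*(\tilde\lambda)=N^{-1/2}\sum_ih^*(\lambda^i)$. By Proposition 3.6 with $K'$ in place of $K$, the value of the same method is w.h.p. at least

$$\sqrt N\Big(\mathbb E[\langle\lambda,Z_1\rangle-h^*(\lambda)]-\sqrt{\tilde n/N}\,R_{K'}(\lambda)-M\sqrt n/K'\Big).\tag{4.3}$$

Compare (4.2) with (4.3). Let $N\to\infty$, and then $K'\to\infty$ using (2.4). Taking the supremum over $\lambda$ gives (4.1). □

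**Theorem 4.2.** *Let $C=C_n\subset\mathbb R^m$ be closed convex cones, and let $0<\varepsilon<1$. Then the following assertions hold.*

(i) *Suppose that $\delta_p(C)\le(1-\varepsilon)n$. There is an efficient stable method whose output $x_0$, w.h.p., satisfies (1.3) and (1.4) and is an approximate solution of (1.1). The limit of Algorithm $\mathbf A(x_0)$ is then a nonzero solution.*

(ii) *Suppose that $\delta_p(C)\ge(1+\varepsilon)n$. There is $c=c(p,\alpha,\varepsilon)>0$ such that every stable method satisfies $d(F(x),C)\ge c\sqrt n$ w.h.p.*

*Proof.* Let $h=d(\cdot,C)$. Then $h^*$ is the indicator function of the intersection of $C^\ominus$ with the unit ball.

(i) The assumption gives $V_{(1-\varepsilon)n}(h)=0$. For each $K$, Lemma 3.3 supplies w.h.p. a control of cost at most $(1-\varepsilon/2)n$ with $\mathbb E\,d(Y_K,C)\le M\sqrt{n/K}$. Choose $K$ and $j$ by Proposition 3.7, and apply Lemma 2.5. The limit lies within $b/\Gamma\le1/2$ of the unit vector $x_0$, so it is nonzero.

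(ii) Let $B=M+2$, where $M$ is the constant in Proposition 3.2. Choose $K$ by Proposition 3.7 for $\varepsilon/3$ and $B$. We claim that $V_n(h)>\sqrt{n/K}$ for all large $n$. Theorem 4.1(ii) then gives the assertion with $c=1/(2\sqrt K)$.

Suppose that the claim fails for some large $n$, and fix this $n$. Proposition 3.2 gives a control of cost at most $n$ with $\mathbb E\,d(Y_K,C)\le(M+1)\sqrt{n/K}$. The variance of $d(Y_K,C)$ is bounded independently of $n$, so $\mathbb E\,d(Y_K,C)^2\le B^2n/K$.

Take $N\to\infty$ independent copies of this control, with the cone $C^N$ and the dimension $\tilde n=\lceil(1+\varepsilon/2)nN\rceil$. The hypotheses of Proposition 3.7 hold with $\varepsilon/3$. By Lemma 2.5, the normalized Newton iterates are stable methods whose residuals are, w.h.p., arbitrarily small multiples of $\sqrt{\tilde n}$. Theorem 4.1(ii) now gives
$$V_{\tilde n}(d(\cdot,C^N))=o(\sqrt N).$$

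On the other hand, $R$ is continuous on $L^2$. By (1.7), truncation and scaling, there is a nonzero $\lambda$ with values in $C^\ominus$ such that $\|\lambda\|\le1$ and
$$\mathbb E\langle\lambda,Z_1\rangle>\sqrt{(1+3\varepsilon/4)n}\,R(\lambda).$$
Its independent copies give
$$V_{\tilde n}(d(\cdot,C^N))\ge\sqrt N\big(\mathbb E\langle\lambda,Z_1\rangle-\sqrt{\tilde n/N}\,R(\lambda)\big).$$
The last factor has a positive limit, which is a contradiction. □

**Remark 4.3.** Put
$$\kappa=\int_0^1\sqrt{\xi''(t)}\,\mathrm dt=2\sqrt{(p-1)/p}.$$
For $m=1$ and $h(y)=y$, only $\lambda=1$ is admissible in (1.6), and $V_n(h)=-\kappa\sqrt n$. This is the known threshold for a single form [8, 9, 21].

## 5. Applications

We first relate $\delta_p$ to a classical invariant of cones, and then compare Theorem 4.2 with the Robinson conditions.

**5.1. The statistical dimension.** Let $\Pi$ be the projection onto $C^\ominus$, and put
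$$\delta(C)=\mathbb E\,d(Z_1,C)^2=\mathbb E\|\Pi(Z_1)\|^2.$$
This is the statistical dimension of $C^\ominus$ in the sense of [1].

**Lemma 5.1.** *For every Lipschitz map $\Psi:\mathbb R^m\to C$,*
$$\delta_p(C)\le\kappa^{-2}\|\mathbb E\Psi(Z_1)\|^2+\mathbb E\|\Psi'(Z_1)-I\|^2.$$

*Proof.* Put $U=\Psi-I$, and let $\lambda\in L^2$ take values in $C^\ominus$. Then $\mathbb E\langle\lambda,Z_1\rangle\le-\mathbb E\langle\lambda,U(Z_1)\rangle$. The integrand in the martingale representation of $U(Z_1)$ is $\mathbb E[U'(Z_1)\mid Z_t]$. Since $\|\mathbb E\lambda\|\le\|\lambda_t\|_2$ for all $t$, the Itô isometry gives

$$\mathbb E\langle\lambda,Z_1\rangle\le\int_0^1\Big(\frac{\|\mathbb EU(Z_1)\|}\kappa\sqrt{\xi''(t)}\,\|\lambda_t\|_2+\|U'(Z_1)\|_2\,\xi'(t)\|\eta_t\|_2\Big)\mathrm dt.$$

The Cauchy-Schwarz inequality and (2.3) finish the proof. □

**Proposition 5.2.** *For every closed convex cone $C$, the following assertions hold.*

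(i) *$\delta(C)/\kappa^2\le\delta_p(C)\le\delta(C)$. The second inequality is strict unless $C$ is a subspace.*

(ii) *$\delta_p(C^N)=N\delta_p(C)$ for each $N\ge1$.*

*Proof.* (i) Let $\psi$ be as in (2.3). We have $\psi\le\|\lambda\|_2^2\,\xi'$, both sides vanish at $0$, and $(\xi'')^{-1/2}$ is nonincreasing. Hence

$$R(\lambda)^2\le\kappa\int_0^1\frac{\psi'}{\sqrt{\xi''}}\,\mathrm dt\le\kappa^2\|\lambda\|_2^2 .$$

The choice $\lambda=\Pi(Z_1)$ gives the lower bound.

For the upper bound, let $\Psi(z)$ be the mean of the projection of $z+g$ onto $C$, where $g$ is standard Gaussian. Let $\Pi=\sum_{i\ge0}\pi_i$ be the Hermite expansion of $\Pi$. Moreau's decomposition and homogeneity give
$$\Psi(z)-z=-\mathbb E\,\Pi(z+g)=-\sqrt2\sum_i2^{-i/2}\pi_i(z).$$
By Lemma 5.1,

$$\delta_p(C)\le\frac2{\kappa^2}\|\pi_0\|^2+\sum_{i\ge1}i\,2^{1-i}\|\pi_i\|_2^2 .$$

Every coefficient is at most 1, and those with $i\ge3$ are less than 1. Since $\delta(C)=\sum\|\pi_i\|_2^2$, the bound follows. Equality forces $\Pi$ to be a polynomial. Being Lipschitz and zero at the origin, $\Pi$ is then linear, so $C$ is a subspace.

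(ii) Independent copies of $\lambda$ show that $\delta_p(C^N)\ge N\delta_p(C)$. Conversely, let $\lambda=(\lambda^1,\dots,\lambda^N)$ take values in $(C^\ominus)^N$. Conditioning $\lambda^i$ on the $i$th block $Z^i$ preserves $\mathbb E\langle\lambda^i,Z_1^i\rangle$ and does not increase either term in (2.3). Hence $\mathbb E\langle\lambda^i,Z_1^i\rangle\le\sqrt{\delta_p(C)}\,R(\lambda^i)$. The Cauchy-Schwarz inequality under the integral in (2.3) gives $\sum_iR(\lambda^i)\le\sqrt N R(\lambda)$, and the result follows. □

**5.2. Comparison with the Robinson conditions.** Let $x_0\ne0$ be chosen independently of $F$. Then the range of $F'(x_0)$ is a uniformly distributed subspace of dimension $\min\{m,n\}$. By the kinematic bound of [1], condition (1.3) holds w.h.p. if $\delta(C)\le(1-\varepsilon)n$, and it fails w.h.p. if $\delta(C)\ge(1+\varepsilon)n$.

The weak-Robinson condition of [13] has the same threshold. It requires the convex cone $\operatorname{Range}(T_{x_0})$ to contain the range of $F'(x)$ for all $x$ near $x_0$. For large $n$, the components of $F$ are almost surely linearly independent, so these ranges span $\mathbb R^m$. The condition then reduces to (1.3).

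**Corollary 5.3.** *Let $C_0$ be a fixed closed convex cone that is not a subspace. Let $C=C_0^N$ with $N/n\to\rho>0$. Then the conclusion of Theorem 4.2(i) holds if $\rho<1/\delta_p(C_0)$, and that of Theorem 4.2(ii) holds if $\rho>1/\delta_p(C_0)$. In particular, on the nonempty interval*
$$1/\delta(C_0)<\rho<1/\delta_p(C_0),$$
*both Robinson conditions fail w.h.p. at any point chosen independently of $F$, yet an approximate solution can be found efficiently w.h.p.*

*Proof.* Combine Theorem 4.2 with Proposition 5.2, the identity $\delta(C_0^N)=N\delta(C_0)$ and the preceding discussion. □

The corollary covers products of second-order cones and of semidefinite cones of fixed size. We finish with ordinary inequalities.

**Example 5.4.** Consider the system $f_i(x)\le0$, $1\le i\le m$, so that $C_0=\mathbb R_-$ and $\delta(C_0)=1/2$. At a point chosen in advance, the criteria of [18] and [13] are w.h.p. inapplicable when $m/n$ tends to a limit above 2. The threshold for stable methods is $\alpha_p=1/\delta_p(\mathbb R_-)$.

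In Lemma 5.1, take $\Psi(z)=a\,\mathbb E\min\{z+g,0\}$ with $a>0$. Then $(\mathbb E\Psi(Z_1))^2=a^2/\pi$, and $\Psi'(Z_1)$ is uniformly distributed on $[0,a]$. Hence

$$\delta_p(\mathbb R_-)\le\min_{a>0}\Big\{1-a+a^2\Big(\frac13+\frac1{\pi\kappa^2}\Big)\Big\}=1-\Big(\frac43+\frac p{\pi(p-1)}\Big)^{-1}.$$

Thus $\alpha_2>2.03$, $\alpha_3>2.23$, and $\alpha_p>2.5$ for large $p$, while $\alpha_p\le2\kappa^2<8$ by Proposition 5.2. For instance, for $\lfloor2.2n\rfloor$ random cubic inequalities in $n$ unknowns, a bounded number of Jacobian evaluations yields w.h.p. a point from which Algorithm $\mathbf A(x_0)$ converges quadratically to a nonzero solution.
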